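\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Existence of Bilinear Optimal Controls]{An Elementary Existence Proof for the Bilinear Optimal Control of an Advection-reaction-diffusion System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an advection-reaction-diffusion equation with zero Dirichlet data, controlled by a square-integrable divergence-free velocity field. A theorem of Glowinski, Song, Yuan and Yue asserts that the associated quadratic tracking problem has an optimal control. We give a short, self-contained proof, valid on every bounded domain, in every dimension, and for all square-integrable sources, initial data and targets. The Riesz representation theorem supplies the state and its bound, one bounded test function gives its uniqueness, and testing with plane waves gives its weak continuity with respect to the control. No parabolic theory and no compact embedding theorem are used. As complements, we treat Dirichlet data with a bounded $H^1$ extension, and we justify the first-order optimality condition for the variations that satisfy an integrability condition, including all bounded ones.
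\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
When a diffusing substance is steered by the flow that carries it, the control multiplies the gradient of the state. The resulting optimization problem is nonconvex, and its solvability depends on the behavior of this product under weak convergence. Glowinski, Song, Yuan and Yue \cite{GSYY} studied such a problem, proposed by J.~L.~Lions, in which only the kinetic energy of the flow is penalized. Their main theoretical result, \cite[Theorem 2.3]{GSYY}, is the existence of an optimal control in any space dimension. For a stationary relative with $H^1$ velocities, we refer to \cite{WZ} and the references therein.

The state equation itself has also been studied for velocities that are merely square-integrable. Its well-posedness in the energy class is known on the torus, see the survey \cite{BCC}, and on bounded Lipschitz domains, see Glazkov and Shilkin \cite{GS}. Our purpose is to show that the existence theorem, together with all that it requires of the state equation, follows from a few direct choices of test functions.

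\subsection{Model}
Fix a bounded domain $\Omega\subset\mathbb{R}^d$, $d\geq1$, with no regularity assumed of its boundary $\Gamma$. For $0<T<+\infty$, put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The controls form the Hilbert space
$$
\mathcal{U}=\{\bm{v}\in[L^2(Q)]^d:\ \nabla\cdot\bm{v}=0\text{ in the sense of distributions}\},
$$
and the problem is
\begin{equation}\tag{BCP}
\text{find }\bm{u}\in\mathcal{U}\text{ such that }J(\bm{u})\leq J(\bm{v}),\quad\forall\bm{v}\in\mathcal{U}.
\end{equation}
Here
\begin{equation}\label{cost}
J(\bm{v})=\frac12\iint_Q|\bm{v}|^2+\frac{\alpha_1}{2}\iint_Q|y-y_d|^2+\frac{\alpha_2}{2}\int_\Omega|y(T)-y_T|^2,
\end{equation}
and the state $y$ solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
\partial_ty-\nu\nabla^2y+\bm{v}\cdot\nabla y+a_0y&=f\quad\text{in }Q,\\
y&=g\quad\text{on }\Sigma,\\
y(0)&=\phi.
\end{aligned}
\right.
\end{equation}
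The constants satisfy $\nu>0$, $a_0\in\mathbb{R}$ and $\alpha_1,\alpha_2\geq0$, and the data satisfy $f,y_d\in L^2(Q)$ and $\phi,y_T\in L^2(\Omega)$.

The existence theorem in \cite{GSYY} is stated under the standing assumption $f=0$, $g=0$ of Section 2 of that paper. We also take $g=0$, but allow any $f\in L^2(Q)$. Nonzero boundary data are discussed in Section \ref{se:boundary}.

\subsection{Difficulties and Goals}

\subsubsection{Difficulties in the Known Arguments}
The proof in \cite{GSYY} works in the space $W(0,T)$ of functions in $L^2(0,T;H_0^1(\Omega))$ with time derivative in $L^2(0,T;H^{-1}(\Omega))$. It quotes well-posedness in this space, derives an energy identity, bounds the time derivative, and uses the compactness of $W(0,T)\subset L^2(Q)$, which is the Aubin--Lions theorem. For $\bm{v}\in\mathcal{U}$, however, the state need not belong to $W(0,T)$; Section \ref{se:example} gives an example with $d=3$ and $f\in L^2(Q)$.

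On Lipschitz domains, the argument can be completed by combining \cite[Theorems 1.1 and 1.3]{GS} with Simon's version \cite{Simon} of the Aubin--Lions theorem. This is the shortest complete proof that we can assemble from the literature. In it, the state is constructed by smoothing the velocity and the data, solving regular parabolic problems on subdomains, and passing to the limit. Uniqueness comes from an $L^1$ estimate, which uses a theorem on continuity in time, a chain rule in time for truncated averages, and two more limits. Weak continuity in time with values in $L^2(\Omega)$ gives a meaning to $y(T)$, and the convergence of the terminal values has to be checked separately.

\subsubsection{Goals and Approach}
We keep the direct method of \cite{GSYY} and simplify everything on which it rests.
\begin{enumerate}
\item We regard the terminal value as a second unknown. One application of the Riesz theorem then produces $y$, $y(T)$ and a bound on both that is independent of $\bm{v}$. There are no approximate problems, no energy identity for the state, and no trace theorem in time.
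\item Uniqueness follows from the single test function $\tanh y$, averaged in time.
\item Testing with a localized plane wave bounds the Fourier transform of the localized state pointwise. Dominated convergence then takes the place of the Rellich and Aubin--Lions theorems.
\end{enumerate}
Besides basic facts on Hilbert spaces and integration, we use only Plancherel's theorem, and Poincar\'e's inequality and the chain rule in $H_0^1(\Omega)$.

The individual devices are classical. The existence argument is the proof of the projection lemma of J.~L.~Lions \cite[Chapter III]{Lions61}. Bounded nonlinear test functions are used for $L^2$ velocities in \cite{GS} and in \cite[Theorem 2.7]{BCC}, which follows Le Bris and P.-L.~Lions. Handling a time difference by convexity is familiar from Alt and Luckhaus \cite{AL}. Compactness through the Fourier transform appears in \cite[Chapter 1]{Lions69} and \cite{Pego}. Our contribution is the short proof obtained by combining these devices in a single weak formulation.

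\subsection{Organization}
Sections \ref{se:prelim} and \ref{se:existence} contain the entire proof of the existence theorem, and they do not depend on what follows them. Section \ref{se:oc} derives optimality conditions from the same two lemmas. Section \ref{se:setting} comments on the boundary data and on the state space, and Section \ref{se:conclusion} concludes.

\section{Existence of optimal controls and first-order optimality conditions}
Throughout this section, $g=0$.

\subsection{Preliminaries}\label{se:prelim}
We write $\|\cdot\|_Q$ and $\|\cdot\|_\Omega$ for the $L^2$ norms. Let $V=L^2(0,T;H_0^1(\Omega))$, with norm $\|\nabla y\|_Q$ and dual $V'\supset L^2(Q)$. We work in the Hilbert space
$$
X=V\times L^2(\Omega),\qquad\|(y,\eta)\|_X^2=\nu\|\nabla y\|_Q^2+\tfrac12\|\eta\|_\Omega^2.
$$
The test space $\mathcal{D}$ consists of the restrictions to $\Omega\times[0,T]$ of the functions in $C_0^\infty(\Omega\times\mathbb{R})$.

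Since $C_0^\infty(Q)$ is dense in $V$, every $\bm{v}\in\mathcal{U}$ satisfies
\begin{equation}\label{div}
\iint_Q\bm{v}\cdot\nabla q=0,\quad\forall q\in V.
\end{equation}
The choice $q=yz$ gives
\begin{equation}\label{skew}
\iint_Q(\bm{v}\cdot\nabla y)z=-\iint_Qy\,\bm{v}\cdot\nabla z,\quad\forall y\in V,\ z\in\mathcal{D}.
\end{equation}

For $Y=(y,\eta)\in X$ and $z\in\mathcal{D}$, set
$$
b_{\bm{v}}(Y,z)=\int_\Omega\eta z(T)+\iint_Q\big[\nu\nabla y\cdot\nabla z-y\,\partial_tz-y\,\bm{v}\cdot\nabla z+a_0yz\big].
$$
Given $f\in V'$ and $\phi\in L^2(\Omega)$, the weak form of \eqref{state} is: find $Y\in X$ such that
\begin{equation}\label{weak}
b_{\bm{v}}(Y,z)=\langle f,z\rangle+\int_\Omega\phi z(0),\quad\forall z\in\mathcal{D}.
\end{equation}

Taking $z=\theta(t)\psi(x)$ with $\psi\in C_0^\infty(\Omega)$ shows that $t\mapsto\int_\Omega y(t)\psi$ has an absolutely continuous representative, with end values $\int_\Omega\phi\psi$ and $\int_\Omega\eta\psi$. Thus $\eta$ is the terminal value $y(T)$ in \eqref{cost}. Moreover, if $y\in W(0,T)$ is a solution in the sense of \cite{GSYY}, then $(y,y(T))$ satisfies \eqref{weak}, by \eqref{skew} and integration by parts in time. By the uniqueness proved next, our $J$ therefore agrees with that of \cite{GSYY} wherever the latter is defined.

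\begin{lemma}\label{le:state}
For all $\bm{v}\in\mathcal{U}$, $f\in V'$ and $\phi\in L^2(\Omega)$, problem \eqref{weak} has exactly one solution $Y\in X$. It satisfies
\begin{equation}\label{bound}
\|Y\|_X\leq C\big(\|f\|_{V'}+\|\phi\|_\Omega\big),
\end{equation}
where $C$ depends only on $\nu$, $a_0$ and $T$.
\end{lemma}

\begin{proof}
Replacing $z$ by $e^{a_0t}z$ shows that $(y,\eta)$ solves \eqref{weak} if and only if $(e^{a_0t}y,e^{a_0T}\eta)$ solves it with reaction coefficient $0$ and source $e^{a_0t}f$. We may thus assume $a_0=0$.

\emph{Existence.} For $z\in\mathcal{D}$ we have $\bm{v}\cdot\nabla z\in L^2(Q)$, so $b_{\bm{v}}(\cdot,z)$ is continuous on $X$. Hence $b_{\bm{v}}(Y,z)=(Y,Az)_X$ for a linear map $A:\mathcal{D}\to X$. With $Z=(z,z(T))$, integration in time and \eqref{skew} give
$$
(Z,Az)_X=\|Z\|_X^2+\tfrac12\|z(0)\|_\Omega^2=:N(z)^2.
$$
Since $\|Z\|_X\leq N(z)$, it follows that $N(z)\leq\|Az\|_X$. The right-hand side $\ell(z)$ of \eqref{weak} therefore obeys
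$$
|\ell(z)|\leq KN(z)\leq K\|Az\|_X,\qquad K=\nu^{-1/2}\|f\|_{V'}+\sqrt2\,\|\phi\|_\Omega.
$$
So $Az\mapsto\ell(z)$ is a well-defined linear functional on $A\mathcal{D}$, of norm at most $K$. The Riesz theorem, applied in the closure of $A\mathcal{D}$, yields $Y$ with $\|Y\|_X\leq K$ and $(Y,Az)_X=\ell(z)$ for all $z\in\mathcal{D}$. This proves \eqref{weak} and \eqref{bound}.

\emph{Uniqueness.} Let $(y,\eta)$ solve \eqref{weak} with $f=0$ and $\phi=0$. Extend functions on $Q$ by zero, and for $0<h<T$ write $M_h\varphi(t)=\frac1h\int_{t-h}^t\varphi(s)\,ds$. If $\psi\in C_0^\infty(Q)$, then $z(t)=\frac1h\int_t^{t+h}\psi(s)\,ds$ lies in $\mathcal{D}$ and vanishes at $t=T$. For this $z$, by \eqref{skew} and Fubini's theorem, \eqref{weak} becomes
\begin{equation}\label{average}
\iint_Q\Big[\frac{y(t)-y(t-h)}{h}\,\psi+\nu M_h(\nabla y)\cdot\nabla\psi+M_h(\bm{v}\cdot\nabla y)\,\psi\Big]=0.
\end{equation}
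This identity also holds for $\psi=\tanh y$. Indeed, let $y_k\in C_0^\infty(Q)$ tend to $y$ in $V$ and almost everywhere. The functions $\tanh y_k\in C_0^\infty(Q)$ are bounded by $1$ and tend to $\tanh y$ in $V$ and almost everywhere, while $M_h(\bm{v}\cdot\nabla y)\in L^1(Q)$.

The function $B=\log\cosh$ is convex and nonnegative, with $B(0)=0$ and $B'=\tanh$. For $\psi=\tanh y$, the first term of \eqref{average} is thus at least
$$
\frac1h\iint_Q\big[B(y(t))-B(y(t-h))\big]=\frac1h\int_{T-h}^T\!\int_\Omega B(y)\geq0.
$$
Drop this term and let $h\to0$. Since $M_h\varphi\to\varphi$ in $L^r(Q)$ for $\varphi\in L^r(Q)$, $r=1,2$, we obtain
$$
\nu\iint_Q\frac{|\nabla y|^2}{\cosh^2y}+\iint_Q\bm{v}\cdot\nabla B(y)\leq0.
$$
As $B'$ is bounded, $B(y)\in V$, and the second integral vanishes by \eqref{div}. Hence $y=0$. Now \eqref{weak} reads $\int_\Omega\eta z(T)=0$ for all $z\in\mathcal{D}$, so $\eta=0$.
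\end{proof}

We denote the solution by $S(\bm{v};f,\phi)$, or by $S(\bm{v})$ when $f$ and $\phi$ are fixed.

\subsection{Existence of Optimal Controls}\label{se:existence}
We first show that the state and its terminal value follow the control under weak convergence.

\begin{lemma}\label{le:cont}
Fix $f\in V'$ and $\phi\in L^2(\Omega)$. If $\bm{v}_n\to\bm{v}$ weakly in $\mathcal{U}$, then $S(\bm{v}_n)\to S(\bm{v})$ weakly in $X$.
\end{lemma}

\begin{proof}
By \eqref{bound}, the sequence $(y_n,\eta_n)=S(\bm{v}_n)$ is bounded in $X$. It suffices to show that the limit $(y,\eta)$ of any weakly convergent subsequence, which we do not relabel, equals $S(\bm{v})$.

Fix $\zeta\in\mathcal{D}$, and let
$$
F_n(\xi,\tau)=\iint_Q\zeta y_n\,e^{-i(x\cdot\xi+t\tau)},\qquad(\xi,\tau)\in\mathbb{R}^d\times\mathbb{R}.
$$
Define $F$ likewise from $y$. Then $|F_n|\leq C$, and $F_n\to F$ pointwise by weak convergence. Here and below, $C$ is independent of $n$, $\xi$ and $\tau$.

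In the equation \eqref{weak} for $(y_n,\eta_n)$, take $z=\zeta e^{-i(x\cdot\xi+t\tau)}$, treating real and imaginary parts separately. The time derivative of the exponential contributes $i\tau F_n$. Every other term is at most $C(1+|\xi|)$ in modulus, because $(y_n,\eta_n)$ is bounded in $X$ and $y_n\bm{v}_n$ is bounded in $L^1$. Together with $|F_n|\leq C$, this gives
$$
|F_n(\xi,\tau)|\leq C\,\frac{1+|\xi|}{1+|\tau|}.
$$
For each $R>0$, the right-hand side is square-integrable on $\{|\xi|\leq R\}\times\mathbb{R}$. So $F_n\to F$ in $L^2$ of this set, by dominated convergence. On its complement, since $\zeta$ has compact support in $x$, Plancherel's theorem gives
$$
\iint_{|\xi|>R}|F_n-F|^2\,d\xi\,d\tau\leq\frac{(2\pi)^{d+1}}{R^2}\big\|\nabla\big(\zeta(y_n-y)\big)\big\|_Q^2\leq\frac{C}{R^2}.
$$
As $R$ is arbitrary, $F_n\to F$ in $L^2(\mathbb{R}^{d+1})$, that is, $\zeta y_n\to\zeta y$ strongly in $L^2(Q)$.

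Given $z\in\mathcal{D}$, apply this to $\zeta=\partial z/\partial x_j$, $j=1,\dots,d$. We find that
$$
\iint_Qy_n\,\bm{v}_n\cdot\nabla z\to\iint_Qy\,\bm{v}\cdot\nabla z.
$$
The remaining terms of \eqref{weak} pass to the limit by weak convergence in $X$. Thus $(y,\eta)$ solves \eqref{weak} for $\bm{v}$, and it equals $S(\bm{v})$ by Lemma \ref{le:state}.
\end{proof}

The existence theorem, which contains \cite[Theorem 2.3]{GSYY}, is now immediate.

\begin{theorem}\label{th:existence}
Let $\Omega\subset\mathbb{R}^d$, $d\geq1$, be a bounded domain, and let $\nu>0$, $a_0\in\mathbb{R}$, $\alpha_1,\alpha_2\geq0$, $f,y_d\in L^2(Q)$, $\phi,y_T\in L^2(\Omega)$ and $g=0$. Then $J$ attains its minimum over $\mathcal{U}$.
\end{theorem}

\begin{proof}
By Lemma \ref{le:state}, $J$ is finite on $\mathcal{U}$. Since $J(\bm{v})\geq\frac12\|\bm{v}\|_Q^2$, some minimizing sequence $\{\bm{v}_n\}$ converges weakly to an element $\bm{u}\in\mathcal{U}$. By Lemma \ref{le:cont}, the states and their terminal values converge weakly, in $L^2(Q)$ and $L^2(\Omega)$ respectively, to those of $\bm{u}$. The three squared norms in \eqref{cost} are weakly lower semi-continuous, so $J(\bm{u})\leq\lim_{n}J(\bm{v}_n)=\inf_{\mathcal{U}}J$.
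\end{proof}

\subsection{First-order Optimality Conditions}\label{se:oc}
In \cite[Theorem 2.4]{GSYY}, a formal computation leads to $\iint_Q(\bm{u}-p\nabla y)\cdot\bm{w}=0$ for all $\bm{w}\in\mathcal{U}$, where $p$ is the adjoint state. The bounds on $y$ and $p$ do not ensure that this integral exists for every $\bm{w}$. We prove the identity under an integrability condition on $\bm{w}$, constructing $p$ by the classical method of transposition, see e.g., \cite{Lions71}.

Let $\bm{u}$ be optimal, let $(y,\eta)=S(\bm{u})$, and define a functional on $X$ by
$$
\Lambda(\tilde y,\tilde\eta)=\alpha_1\iint_Q(y-y_d)\tilde y+\alpha_2\int_\Omega(\eta-y_T)\tilde\eta.
$$
For each $\bm{v}\in\mathcal{U}$, the map $S(\bm{v};\cdot,\cdot)$ is linear and bounded by Lemma \ref{le:state}. So there is a pair $(p_{\bm{v}},\pi_{\bm{v}})\in X$ with
\begin{equation}\label{dual}
\Lambda\big(S(\bm{v};\tilde f,\tilde\phi)\big)=\langle\tilde f,p_{\bm{v}}\rangle+\int_\Omega\tilde\phi\,\pi_{\bm{v}},\quad\forall\tilde f\in V',\ \tilde\phi\in L^2(\Omega).
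\end{equation}
If $z\in\mathcal{D}$, then $(z,z(T))$ is the solution for the data $\tilde f=\partial_tz-\nu\nabla^2z+\bm{v}\cdot\nabla z+a_0z\in L^2(Q)$ and $\tilde\phi=z(0)$. Hence
$$
\int_\Omega\pi_{\bm{v}}z(0)+\iint_Q\big[\nu\nabla p_{\bm{v}}\cdot\nabla z+p_{\bm{v}}(\partial_tz+\bm{v}\cdot\nabla z+a_0z)\big]=\Lambda(z,z(T)).
$$
After the substitution $t\mapsto T-t$, this is \eqref{weak} with velocity $-\bm{v}(T-t)$. In other words, $p_{\bm{v}}$ is the unique weak solution of the adjoint equation
\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
-\partial_tp-\nu\nabla^2p-\bm{v}\cdot\nabla p+a_0p&=\alpha_1(y-y_d)&&\text{in }Q,\\
p&=0&&\text{on }\Sigma,\\
p(T)&=\alpha_2(y(T)-y_T).
\end{aligned}
\right.
\end{equation}
The data in \eqref{adjoint} do not depend on $\bm{v}$, so Lemma \ref{le:cont} applies to $\bm{v}\mapsto p_{\bm{v}}$.

Let $\bm{w}\in\mathcal{U}$ satisfy $y\bm{w}\in[L^2(Q)]^d$, and put $\delta_s=S(\bm{u}+s\bm{w})-S(\bm{u})$ for $s\in\mathbb{R}$. Subtracting the two state equations gives
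$$
b_{\bm{u}+s\bm{w}}(\delta_s,z)=s\iint_Qy\,\bm{w}\cdot\nabla z,\quad\forall z\in\mathcal{D}.
$$
The right-hand side is a source in $V'$ of norm at most $|s|\,\|y\bm{w}\|_Q$. Thus $\|\delta_s\|_X=O(|s|)$ by \eqref{bound}, and $\Lambda(\delta_s)=s\iint_Qy\,\bm{w}\cdot\nabla p_{\bm{u}+s\bm{w}}$ by \eqref{dual}. Expanding the squares in \eqref{cost}, we get
$$
0\leq J(\bm{u}+s\bm{w})-J(\bm{u})=s\iint_Q(\bm{u}+y\nabla p_{\bm{u}+s\bm{w}})\cdot\bm{w}+O(s^2).
$$
As $s\to0$, $p_{\bm{u}+s\bm{w}}$ tends weakly in $V$ to $p:=p_{\bm{u}}$. Using both signs of $s$, we conclude that
\begin{equation}\label{oc1}
\iint_Q(\bm{u}+y\nabla p)\cdot\bm{w}=0.
\end{equation}

Suppose in addition that $p\,\bm{w}\cdot\nabla y\in L^1(Q)$. Let $\beta_k(r)=k\tanh(r/k)$, and apply \eqref{div} to $\bm{w}$ and $q=\beta_k(y)\beta_k(p)\in V$. Since $|\beta_k(r)|\leq|r|$ and $0<\beta_k'\leq1$, dominated convergence as $k\to\infty$ gives $\iint_Q(p\nabla y+y\nabla p)\cdot\bm{w}=0$. Therefore
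\begin{equation}\label{oc2}
\iint_Q(\bm{u}-p\nabla y)\cdot\bm{w}=0.
\end{equation}
We have proved the following result.

\begin{theorem}\label{th:oc}
Under the assumptions of Theorem \ref{th:existence}, let $\bm{u}$ be an optimal control, $y$ its state, and $p$ the solution of \eqref{adjoint} with $\bm{v}=\bm{u}$. Then \eqref{oc1} holds for every $\bm{w}\in\mathcal{U}$ with $y\bm{w}\in[L^2(Q)]^d$, and \eqref{oc2} holds if also $p\,\bm{w}\cdot\nabla y\in L^1(Q)$. In particular, \eqref{oc2} holds for every bounded $\bm{w}\in\mathcal{U}$, and for every $\bm{w}\in\mathcal{U}$ when $y$ and $p$ are bounded.
\end{theorem}

\section{Comments on the functional setting}\label{se:setting}

\subsection{Nonzero Boundary Data}\label{se:boundary}
Theorem \ref{th:existence} remains true if $g$ is the boundary value of a function $G\in H^1(Q)\cap L^\infty(Q)$. A state is then a pair $(y,\eta)\in(G+V)\times L^2(\Omega)$ satisfying \eqref{weak}. Equivalently, $(y-G,\eta-G(T))\in X$ solves \eqref{weak} with initial value $\phi-G(0)$ and source
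$$
z\mapsto\iint_Q\big[(f-\partial_tG-a_0G)z+(G\bm{v}-\nu\nabla G)\cdot\nabla z\big].
$$
This source has norm at most $C(1+\|\bm{v}\|_Q)$ in $V'$. By Lemma \ref{le:state}, the state exists, is unique, and stays bounded in $L^2(0,T;H^1(\Omega))\times L^2(\Omega)$ when $\bm{v}$ stays bounded in $\mathcal{U}$. The proof of Lemma \ref{le:cont} needs only these facts, identity \eqref{weak}, and the weak closedness of $G+V$. It therefore applies unchanged, and so does the proof of Theorem \ref{th:existence}.

We make no claim for an arbitrary $g\in L^2(0,T;H^{1/2}(\Gamma))$, the class named in the introduction of \cite{GSYY}. In that class, the terminal cost need not be finite. For example, take $\Omega=(0,\pi)$, $\nu=1$, $g(0,t)=(T-t)^{-1/4}$ and $g(\pi,t)=0$, and let $a_0$, $f$, $\phi$ and $\bm{v}$ vanish. The coefficients $c_k(t)=\int_0^\pi y(t)\sin kx\,dx$ satisfy $c_k'+k^2c_k=kg(0,t)$. Hence
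$$
c_k(T)=k\int_0^Te^{-k^2s}s^{-1/4}\,ds\geq ck^{-1/2}
$$
for some $c>0$, and $y(T)\notin L^2(\Omega)$.

\subsection{A State Outside $W(0,T)$}\label{se:example}
The next example shows that, for the data of Theorem \ref{th:existence}, the states cannot all be sought in $W(0,T)$.

Let $\Omega$ be the unit ball of $\mathbb{R}^3$, $T=1$, $a_0=0$ and $\bm{r}(x)=(-x_2,x_1,0)$. Choose $\Phi\in C_0^\infty(\Omega)$ with $\Psi:=\bm{r}\cdot\nabla\Phi\not\equiv0$, and a radial function $\chi\in C_0^\infty(\Omega)$ equal to $1$ on the support of $\Phi$. Let $R_t$ be the rotation about the $x_3$-axis through the angle $-\theta(t)$, where $\theta'(t)=t^{-13/8}$. Set
$$
\bm{v}=t^{-13/8}\chi(x/\sqrt t)\,\bm{r}(x),\qquad y=t^{-1/8}\Phi(R_tx/\sqrt t).
$$
Then $\nabla\cdot\bm{v}=0$, $y\in V$, and $\|y(t)\|_\Omega\to0$ as $t\to0$. The advection term cancels the time derivative of the rotation, so
$$
f:=\partial_ty-\nu\nabla^2y+\bm{v}\cdot\nabla y=t^{-9/8}\,\Theta(R_tx/\sqrt t),
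$$
where $\Theta=-\frac18\Phi-\frac12x\cdot\nabla\Phi-\nu\nabla^2\Phi$. Both $\|\bm{v}(t)\|_\Omega^2$ and $\|f(t)\|_\Omega^2$ are constant multiples of $t^{-3/4}$. Hence $\bm{v}\in\mathcal{U}$, $f\in L^2(Q)$, and $y$ is the state with $\phi=0$.

On the other hand, $\bm{v}\cdot\nabla y=t^{-7/4}\Psi(R_tx/\sqrt t)$. Pairing this function with $\Psi(R_tx/\sqrt t)$ gives, for some $c>0$,
$$
\|(\bm{v}\cdot\nabla y)(t)\|_{H^{-1}(\Omega)}\geq c\,t^{-7/4}\,t^{3/2}\,t^{-1/4}=c\,t^{-1/2}.
$$
So $\bm{v}\cdot\nabla y\notin L^2(0,T;H^{-1}(\Omega))$. Since $f$ and $\nabla^2y$ do belong to that space, $\partial_ty$ does not, and $y\notin W(0,T)$.

\section{Conclusion and Outlook}\label{se:conclusion}
For zero Dirichlet data, the existence of an optimal velocity field follows from one weak formulation used in three ways: on the diagonal, with an averaged $\tanh y$, and with plane waves. The same proof covers boundary data with a bounded $H^1$ extension. We have not settled whether, for general square-integrable data, the optimality condition \eqref{oc2} is meaningful and valid for every $\bm{w}\in\mathcal{U}$. This would require information on the integrability of $p\nabla y$ at an optimum.

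\end{document}
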